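\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\begin{frontmatter}

\title{A short proof of the standard forms and convergence estimates of the Kaczmarz-Tanabe type methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a matrix without zero rows, Kang wrote the Kaczmarz-Tanabe method and its symmetric version in the standard form $y_{k+1}=y_k+A^TC^TM(b-Ay_k)$, with explicit entries and factorizations for the matrices involved. We obtain all of these formulas by multiplying out one product of rank-one modifications of the identity. The proof needs no recurrence, triangular system or matrix inverse, and it gives a standard form for any order of the rows, with repetitions allowed. For consistent systems, a second identity shows that $\ell\ge1$ symmetric iterations multiply the error norm by at most $\sigma^{2\ell-1}$, where $\sigma<1$ is the norm of the forward iteration matrix on the row space. Hence the second of Kang's two alternative estimates always holds when $\sigma$ and the error are nonzero, and no case analysis is needed.
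\end{abstract}

\end{frontmatter}

\section{Introduction}

Image reconstruction in tomography leads to linear systems
\begin{align}\label{system}
  Ax=b,\qquad A=(a_1,\ldots,a_m)^T\in\mathbb{R}^{m\times n},\quad b\in\mathbb{R}^m.
\end{align}
Throughout, $m\ge2$ and $A$ has no zero row. The Kaczmarz method \cite{Kaczmarz} is built from the steps
\begin{align}\label{step}
  x\mapsto x+\frac{b_j-a_j^Tx}{\|a_j\|_2^2}\,a_j .
\end{align}
One iteration $y_k\mapsto y_{k+1}$ of the Kaczmarz-Tanabe method \cite{Tanabe,Popa} performs \eqref{step} for $j=1,\ldots,m$. One iteration of the symmetric Kaczmarz-Tanabe method \cite{Kang} performs it for $j=1,\ldots,m,m-1,\ldots,2$.

Let $u_1,\ldots,u_m$ be the standard basis of $\mathbb{R}^m$. Empty sums are zero and empty products are the identity. As in \cite{Kang}, put
\begin{align*}
  &M=\operatorname{diag}(\|a_1\|_2^{-2},\ldots,\|a_m\|_2^{-2}), && H=(h_{i,j})=AA^TM,\\
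  &P_j=I-a_ja_j^T/\|a_j\|_2^2, && Q=P_m\cdots P_1,\\
  &Q_i=P_m\cdots P_{i+1}, && A_{\mathcal S}=(Q_1a_1,\ldots,Q_ma_m)^T,\\
  &\bar Q_i=P_2\cdots P_{i-1}\quad(1<i<m), && \bar A_{\mathcal S}=(\bar Q_1a_1,\ldots,\bar Q_ma_m)^T,
\end{align*}
with $\bar Q_1=\bar Q_m=0$. Thus $h_{i,j}=a_i^Ta_j/\|a_j\|_2^2$. Give a sequence of $r\ge1$ row indices the weight
\begin{align}\label{weight}
  \mu(j_1,\ldots,j_r)=(-h_{j_1,j_2})(-h_{j_2,j_3})\cdots(-h_{j_{r-1},j_r}).
\end{align}
Define $C,\widehat C\in\mathbb{R}^{m\times m}$ by the following sums over sequences of all lengths:
\begin{align*}
  C_{i,j}=\sum_{i=j_1<\cdots<j_r=j}\mu(j_1,\ldots,j_r),\qquad
  \widehat C_{i,j}=\sum_{m>i=j_1>\cdots>j_r=j>1}\mu(j_1,\ldots,j_r).
\end{align*}
In particular, $C$ is unit upper triangular. These are the matrices $\Omega$ and $\widehat\Omega$ of \cite{Kang}, the latter with the index range of \cite[Lemma 3.3]{Kang}. Finally, let $J=\operatorname{diag}(0,1,\ldots,1,0)$ and
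\begin{align*}
  H_j=I-\Big(\sum_{l<j}h_{l,j}u_l\Big)u_j^T,\qquad
  G_j=I-\Big(\sum_{j<l<m}h_{l,j}u_l\Big)u_j^T .
\end{align*}

The main result of \cite{Kang} is the following description of the two methods. It collects Corollary 2.7 and Theorems 2.11, 2.12 and 3.4--3.6 of that paper.

\begin{thm}[\cite{Kang}]\label{main}
Suppose $A$ has no zero row.
\begin{itemize}
\item[\rm(a)] The Kaczmarz-Tanabe iteration is $y_{k+1}=y_k+A^TC^TM(b-Ay_k)$. Moreover,
\[
  A_{\mathcal S}=CA,\qquad C=H_1H_2\cdots H_m .
\]
\item[\rm(b)] The symmetric iteration is $y_{k+1}=y_k+A^T\bar C^TM(b-Ay_k)$, where $\bar C=C+\widehat C-CH\widehat C$. Moreover,
\[
  \bar A_{\mathcal S}=\widehat CA,\qquad \widehat C=JG_{m-1}\cdots G_2 .
\]
\end{itemize}
\end{thm}

When \eqref{system} is consistent, let $e_k=y_k-A^\dagger b-P_{N(A)}y_0$, where $A^\dagger$ is the pseudo-inverse and $P_{N(A)}$ is the orthogonal projection onto the null space. Let $\sigma$ be the largest singular value of $Q$ that is less than $1$; there is one because $Qa_1=0$. The accompanying convergence results are \cite[Theorems 3.10 and 3.12]{Kang}.

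\begin{thm}[\cite{Kang}]\label{rate}
Suppose $A$ has no zero row and \eqref{system} is consistent. For every $k\ge0$, the symmetric iteration satisfies $\|P_1e_{k+1}\|_2\le\sigma^2\|P_1e_k\|_2$. If $\sigma>0$ and $e_k\ne0$, then
\[
  \text{\rm(i)}\ \ \|e_{k+1}\|_2<\sigma\|e_k\|_2
  \qquad\text{or}\qquad
  \text{\rm(ii)}\ \ \|e_{k+2}\|_2<\sigma^2\|e_k\|_2 .
\]
\end{thm}

The conditions $\sigma>0$ and $e_k\neq0$ are tacit in \cite{Kang}. They cannot be dropped, since otherwise both right-hand sides vanish.

Kang proves Theorem \ref{main} by an induction over pairs of indices and separate entrywise computations for the two directions; see also \cite{KangRelax}. The shortest earlier derivation of a matrix form that we know rests on the connection with the Gauss-Seidel method \cite{BE,EN}, and a recent account is \cite[Lemma 1]{YD}. There one derives a recurrence for the step lengths, reads it as a triangular system, and solves it. The result is
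\begin{align}\label{GS}
  y_{k+1}=y_k+A^TL^{-1}(b-Ay_k),
\end{align}
where $L$ is the lower triangular part of $AA^T$, diagonal included. That argument takes only a few lines, and we claim no saving for \eqref{GS} alone. To reach Theorem \ref{main} from it, one still has to expand the inverse in a geometric series, multiply out the powers to obtain \eqref{weight}, identify $A_{\mathcal S}$, factor the inverse, and treat the return pass.

Our observation is that the step of multiplying out is enough by itself, if it is applied directly to the Kaczmarz steps. We do it once, in Lemma \ref{expand}. The two standard forms, the two decompositions and the two factorizations are substitutions into that lemma. The technique is classical: Verde-Star \cite{VS} multiplies out products of elementary triangular matrices, and products of rank-one modifications are also collected into a single matrix in the compact WY representation \cite{SVL}. Alternating sums of the weights \eqref{weight} occur for stationary Kaczmarz sequences in \cite{HW}.

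For Theorem \ref{rate} we use the familiar role of $Q^TQ$ in symmetric projection methods \cite{BDHP,HH}, through an identity that already appears in the proof of \cite[Theorem 3.10]{Kang}. We apply it to the powers of the iteration matrix. This shows that (ii) always holds, and replaces the case analysis in \cite[Theorem 3.12]{Kang}. For $m=2$ the resulting bound is the classical one for two projections \cite{Aronszajn,KW}. None of the cited results is used in our proofs.

Section \ref{sec.forward} contains the expansion and treats the Kaczmarz-Tanabe method. Section \ref{sec.symmetric} treats the symmetric method and completes both proofs. Section \ref{sec.algorithm} gives an algorithm for the matrices, and Section \ref{sec.tests} gives two exact examples.

\section{The Kaczmarz-Tanabe method: standard form and convergence}\label{sec.forward}

We first define a matrix for an arbitrary order of the rows.

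\begin{defn}
A \textbf{sweep} is a finite list $w=(w_1,\ldots,w_N)$ of row indices, with repetitions allowed. A \textbf{chain} of $w$ is a nonempty subsequence; different sets of positions count as different chains. Let $C(w)$ be the $m\times m$ matrix whose $(i,j)$ entry is the total weight \eqref{weight} of the chains that begin with $i$ and end with $j$.
\end{defn}

Thus $C=C(1,\ldots,m)$ and $\widehat C=C(m-1,\ldots,2)$.

\begin{lem}\label{expand}
Let $w$ be a sweep and $T_j=I-p_jq_j^T$, where the vectors $p_j,q_j$ satisfy $q_i^Tp_j=h_{i,j}$ whenever $i$ occurs before $j$ in $w$. Then
\begin{align}\label{whole}
  T_{w_1}\cdots T_{w_N}=I-\sum_{i,j}C(w)_{i,j}\,p_iq_j^T .
\end{align}
If $i=w_s$ occurs only once in $w$, then also
\begin{align}\label{tail}
  q_i^TT_{w_{s+1}}\cdots T_{w_N}=\sum_jC(w)_{i,j}\,q_j^T .
\end{align}
\end{lem}

\begin{proof}
For every chain $(j_1,\ldots,j_r)$, regrouping the factors gives
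\[
  q_{j_1}^T(-p_{j_2}q_{j_2}^T)\cdots(-p_{j_r}q_{j_r}^T)=\mu(j_1,\ldots,j_r)\,q_{j_r}^T .
\]
Multiplying out the left side of \eqref{tail} gives this term once for each chain that begins with $i$. Multiplying out the left side of \eqref{whole} gives $I$ and, once for each chain, this term multiplied on the left by $-p_{j_1}$.
\end{proof}

\begin{thm}\label{any}
Suppose $A$ has no zero row. For any $b\in\mathbb{R}^m$ and any sweep $w$, the steps \eqref{step} with $j=w_1,\ldots,w_N$ take $y\in\mathbb{R}^n$ to
\[
  y+A^TC(w)^TM(b-Ay).
\]
\end{thm}

\begin{proof}
Take $p_j^T=(a_j^T,-b_j)/\|a_j\|_2^2$ and $q_j^T=(a_j^T,0)$. Then $q_i^Tp_j=h_{i,j}$, and step \eqref{step} is $(x^T,1)\mapsto(x^T,1)T_j$. With $\rho=M(b-Ay)$ we have $(y^T,1)p_i=-\rho_i$. By \eqref{whole}, the sweep therefore ends at $y+\sum_{i,j}\rho_iC(w)_{i,j}a_j=y+A^TC(w)^T\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
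Let $w=(1,\ldots,m)$. The standard form is Theorem \ref{any}.

With $p_j=a_j/\|a_j\|_2^2$ and $q_j=a_j$, formula \eqref{tail} reads $a_i^TP_{i+1}\cdots P_m=\sum_jC_{i,j}a_j^T$. This is row $i$ of $A_{\mathcal S}=CA$.

With $p_j=\sum_{l<j}h_{l,j}u_l$ and $q_j=u_j$, it reads $u_i^TH_{i+1}\cdots H_m=u_i^TC$. Since $u_i^TH_j=u_i^T$ for $j\le i$, this is row $i$ of $H_1\cdots H_m=C$.
\end{proof}

\begin{rem}
Formula \eqref{GS} can be recovered, although we do not need it. Let $U$ be the strictly upper triangular part of $H$. Removing the first index of each chain of length at least two gives $C=I-UC$. Since $I+U=L^TM$, we get $C^TM=L^{-1}$.
\end{rem}

The next facts are classical \cite{Tanabe,Kang2021}, and we include the usual proof for completeness. Write $V=N(A)^\perp=\operatorname{span}\{a_1,\ldots,a_m\}$.

\begin{lem}\label{contract}
Suppose $A$ has no zero row. Every $P_j$ maps $V$ into $V$, and $\|Q|_V\|_2=\|Q^T|_V\|_2=\sigma<1$. If \eqref{system} is consistent, then $e_0\in V$ and step \eqref{step} multiplies the error by $P_j$.
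\end{lem}

\begin{proof}
The projection $P_j$ changes a vector by a multiple of $a_j$, so it preserves $V$. Hence $Q|_V$ and $Q^T|_V$ are adjoint and have the same norm. An orthogonal projection shortens every vector that it does not fix. So $\|Qx\|_2\le\|x\|_2$, and equality forces $P_1,\ldots,P_m$ in turn to fix $x$, that is, $x\in N(A)$. By compactness of the unit sphere, $\|Q|_V\|_2<1$. As $Q$ is the identity on $N(A)$, its remaining singular values equal $1$, so $\|Q|_V\|_2=\sigma$.

Finally, $y_0-P_{N(A)}y_0$ and $A^\dagger b$ lie in $V$, so $e_0\in V$. For a consistent system, $z=A^\dagger b+P_{N(A)}y_0$ satisfies $a_j^Tz=b_j$, so \eqref{step} takes $x-z$ to $P_j(x-z)$.
\end{proof}

In particular, for a consistent system the Kaczmarz-Tanabe iteration satisfies $e_{k+1}=Qe_k$ and $\|e_k\|_2\le\sigma^k\|e_0\|_2$.

\section{The symmetric Kaczmarz-Tanabe method: standard form and convergence}\label{sec.symmetric}

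Let $ww'$ denote the sweep $w$ followed by the sweep $w'$. A chain of $ww'$ lies in $w$, lies in $w'$, or consists of a chain of $w$ ending with some $s$ and a chain of $w'$ beginning with some $t$. In the last case its weight is $-h_{s,t}$ times the product of the two weights. Therefore
\begin{align}\label{join}
  C(ww')=C(w)+C(w')-C(w)HC(w').
\end{align}

\begin{proof}[Proof of Theorem \ref{main}(b)]
By \eqref{join}, $C(1,\ldots,m,m-1,\ldots,2)=\bar C$, so the standard form is again Theorem \ref{any}.

In the other two identities, rows $1$ and $m$ vanish on both sides. Let $1<i<m$ and $w=(m-1,\ldots,2)$. With $p_j=a_j/\|a_j\|_2^2$ and $q_j=a_j$, formula \eqref{tail} is row $i$ of $\bar A_{\mathcal S}=\widehat CA$. With $p_j=\sum_{j<l<m}h_{l,j}u_l$ and $q_j=u_j$, it reads $u_i^TG_{i-1}\cdots G_2=u_i^T\widehat C$. Since $u_i^TJ=u_i^T$ and $u_i^TG_j=u_i^T$ for $j\ge i$, this is row $i$ of $JG_{m-1}\cdots G_2=\widehat C$.
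\end{proof}

\begin{rem}
The factorizations are those of \cite{Kang} in shorter notation. Since $u_j^Tu_l=0$ for $l\ne j$, the matrices $H_j$ and $G_j$ are the products of the elementary matrices $I-h_{l,j}u_lu_j^T$ over $l<j$ and over $j<l<m$, respectively. Kang's reverse factors are $\hat H_j=JG_j$ for $1<j<m$. The matrix $J$ is idempotent and commutes with these $G_j$, so $JG_{m-1}\cdots G_2=\hat H_{m-1}\cdots\hat H_2$ for $m\ge3$.
\end{rem}

We now prove Theorem \ref{rate} in a stronger form.

\begin{thm}\label{strong}
Suppose $A$ has no zero row and \eqref{system} is consistent. For all $k\ge0$ and $\ell\ge1$, the symmetric iteration satisfies
\begin{align}\label{bounds}
  \|P_1e_{k+1}\|_2\le\sigma^2\|P_1e_k\|_2,\qquad
  \|e_{k+\ell}\|_2\le\sigma^{2\ell-1}\|e_k\|_2 .
\end{align}
In particular, statement {\rm(ii)} of Theorem \ref{rate} holds whenever $\sigma>0$ and $e_k\neq0$.
\end{thm}

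\begin{proof}
Put $S=P_2\cdots P_{m-1}Q$. By Lemma \ref{contract}, $e_{k+1}=Se_k$, the vectors $e_k$ and $P_1e_k$ lie in $V$, and on $V$ the matrices $S$ and $Q^TQ$ have norms at most $\sigma$ and $\sigma^2$, respectively. From $P_mQ=Q=QP_1$ we get $P_1S=Q^TQ$ and $SP_1=S$. Hence
\begin{align}\label{power}
  P_1e_{k+1}=Q^TQ\,P_1e_k,\qquad S^\ell=S(P_1S)^{\ell-1}=S(Q^TQ)^{\ell-1}.
\end{align}
Taking norms gives \eqref{bounds}. For (ii), take $\ell=2$ and use $\sigma^3<\sigma^2$.
\end{proof}

\begin{rem}
If $e_{k+1}\in N(P_1)^\perp$, then $e_{k+1}=P_1e_{k+1}$, so \eqref{bounds} gives $\|e_{k+1}\|_2\le\sigma^2\|P_1\|_2\|e_k\|_2$. As $P_1^\dagger=P_1$, this is \cite[Corollary 3.11]{Kang}.
\end{rem}

\begin{rem}
By \eqref{power}, $P_1S^\ell=(Q^TQ)^\ell$, which has norm $\sigma^{2\ell}$ on $V$. Thus
\[
  \|Q^{2\ell}|_V\|_2\le\sigma^{2\ell}\le\|S^\ell|_V\|_2\le\sigma^{2\ell-1}.
\]
In the worst case over initial errors, $\ell$ symmetric iterations are therefore no better than $2\ell$ Kaczmarz-Tanabe iterations. This gives a precise meaning to the comparison with the two-step method in \cite[Remark 3.13]{Kang}.
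\end{rem}

\section{The related algorithm}\label{sec.algorithm}

The chains need not be listed in a computation. The sweep $(j)$ has the matrix $u_ju_j^T$, so by \eqref{join} the following procedure returns $C(w)$.
\begin{enumerate}
\item Form $H=AA^TM$ and set $X=0\in\mathbb{R}^{m\times m}$.
\item For $j=w_1,\ldots,w_N$, add $u_j-X(Hu_j)$ to column $j$ of $X$.
\item Output $X$.
\end{enumerate}
It takes $O(m^2n+m^2N)$ operations. The same loop produces $C$, $\widehat C$ or $\bar C$, according to the sweep supplied.

\section{Exact tests}\label{sec.tests}

\subsection{Two equations}
Let $a_1=(1,0)^T$ and $a_2=(1,1)^T$. Then
\[
  S=Q=\begin{pmatrix}0&-1/2\\0&1/2\end{pmatrix},\qquad \sigma=2^{-1/2},\qquad S^\ell=2^{1-\ell}S .
\]
For $e_0=(0,1)^T$ we get $\|e_\ell\|_2=\sigma^{2\ell-1}$ for all $\ell\ge1$. So the exponent $2\ell-1$ in \eqref{bounds} cannot be increased in general, and statement (i) of Theorem \ref{rate} can fail.

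\subsection{Three equations}
Append the row $a_3=(0,1)^T$. The algorithm gives
\[
  C=\begin{pmatrix}1&-1/2&1/2\\0&1&-1\\0&0&1\end{pmatrix},\qquad
  \bar C=\begin{pmatrix}1&-3/4&1/2\\0&3/2&-1\\0&-1/2&1\end{pmatrix},
\]
and therefore
\[
  I-A^TC^TMA=\begin{pmatrix}0&-1/2\\0&0\end{pmatrix},\qquad
  I-A^T\bar C^TMA=\begin{pmatrix}0&-1/4\\0&1/4\end{pmatrix}.
\]
These agree with $Q=P_3P_2P_1$ and $S=P_2Q$. Here $Q^2=0$, while no power of $S$ vanishes. So although the bound $\sigma^{2\ell-1}$ is smaller than the bound $\sigma^\ell$ for $\ell\ge2$, the symmetric method need not be the faster one on a given system.

\section{Conclusion}

For a matrix without zero rows, the standard forms of both Kaczmarz-Tanabe type methods, with their entries and factorizations, follow from one use of the distributive law. For consistent systems, the convergence estimates of the symmetric method follow from \eqref{power}, which replaces the alternative in Theorem \ref{rate} by the single bound $\|e_{k+\ell}\|_2\le\sigma^{2\ell-1}\|e_k\|_2$.

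\begin{thebibliography}{99}

\bibitem{Kaczmarz} S. Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen, Bull. Int. Acad. Pol. Sci. Lett. A 35 (1937) 355--357.

\bibitem{Tanabe} K. Tanabe, Projection method for solving a singular system of linear equations and its applications, Numer. Math. 17 (1971) 203--214.

\bibitem{Popa} C. Popa, Convergence rates for Kaczmarz-type algorithms, Numer. Algorithms 79 (2018) 1--17.

\bibitem{Kang} C.-G. Kang, The standard forms and convergence theory of the Kaczmarz-Tanabe type methods for solving linear systems, J. Comput. Appl. Math. (2023) 115333. Numbering as in arXiv:2211.00328.

\bibitem{KangRelax} C.-G. Kang, The standard form and convergence theory of the relaxation Kaczmarz-Tanabe method for solving linear systems, arXiv:2305.12105 (2023).

\bibitem{BE} \AA. Bj\"orck, T. Elfving, Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations, BIT 19 (1979) 145--163.

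\bibitem{EN} T. Elfving, T. Nikazad, Properties of a class of block-iterative methods, Inverse Problems 25 (2009) 115011.

\bibitem{YD} R. Yu, J. Diakonikolas, Tight convergence bounds for the classical Kaczmarz method, arXiv:2609.32034 (2026).

\bibitem{VS} L. Verde-Star, Elementary triangular matrices and inverses of $k$-Hessenberg and triangular matrices, arXiv:1510.00747 (2015).

\bibitem{SVL} R. Schreiber, C. Van Loan, A storage-efficient WY representation for products of Householder transformations, SIAM J. Sci. Stat. Comput. 10 (1989) 53--57.

\bibitem{HW} J. E. Herr, E. S. Weber, Fourier series for singular measures, Axioms 6 (2017) 7.

\bibitem{BDHP} H. H. Bauschke, F. Deutsch, H. Hundal, S.-H. Park, Accelerating the convergence of the method of alternating projections, Trans. Amer. Math. Soc. 355 (2003) 3433--3461.

\bibitem{HH} P. C. Hansen, M. E. Hochstenbach, On spectral properties and fast initial convergence of the Kaczmarz method, arXiv:2601.07498 (2026).

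\bibitem{Aronszajn} N. Aronszajn, Theory of reproducing kernels, Trans. Amer. Math. Soc. 68 (1950) 337--404.

\bibitem{KW} S. Kayalar, H. L. Weinert, Error bounds for the method of alternating projections, Math. Control Signals Systems 1 (1988) 43--59.

\bibitem{Kang2021} C.-G. Kang, Convergence rates of the Kaczmarz-Tanabe method for linear systems, J. Comput. Appl. Math. 394 (2021) 113577.

\end{thebibliography}

\end{document}
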